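# Feature Screening for Active Predictors with Error Rate Control

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Data-driven thresholds for marginal screening control the error rate of marginal hypotheses, and they retain an important predictor only if it is assumed to carry a marginal signal. We show that for normal predictors with unknown covariance, both guarantees can be moved to the active set, at a computational cost that stays linear in the dimension $p$. Each candidate predictor is replaced by a linear combination whose population covariance with every other predictor is of order $\sqrt{\log p/n}$. This rate is optimal and needs no sparsity of the covariance matrix or its inverse. A reflection threshold applied to any marginal utility then controls the false discovery rate and the per family error rate of the conditional hypotheses, up to an explicit vanishing term. This holds for every sparse model, even when screening has lost active predictors. We also show that the marginal signal condition is unnecessary in polynomial interaction models of any degree $d$. All $s$ active predictors, when of comparable importance, are retained with $s^{O(d)}\log p$ observations and without heredity. A statistical query bound shows that the exponent must grow linearly with $d$ for algorithms of subquadratic cost.

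**KEYWORDS:** Conditional independence; False discovery rate; Interaction screening; Sample splitting; Sure screening.

## 1. Introduction

When the number of predictors far exceeds the sample size, an analysis usually begins with feature screening (Fan and Lv 2008). The components of $\mathbf X=(X_1,\ldots,X_p)^\top$ are ranked by their marginal association with a response $Y$, and those above a threshold are kept. The purpose is to find the *active set* $\mathcal S$, the smallest set for which

$$Y\perp \mathbf X\mid \mathbf X_{\mathcal S}.\tag{1}$$

If $\mathbf X$ has a positive density, this set is unique, and $j\notin\mathcal S$ exactly when $Y\perp X_j\mid\mathbf X_{-j}$.

Guo et al. (2023) showed how to choose the threshold from the data. Their method, reflection via data splitting, applies to most marginal utilities and asymptotically controls the false discovery rate (FDR) and the per family error rate (PFER). Its target, however, is the set of marginally informative predictors, which need not contain $\mathcal S$ or be contained in it. For instance, take standard normal predictors with $\operatorname{corr}(X_1,X_2)=1/2$ and $X_3$ independent of both, and let
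$$Y=(X_1-X_2/2)X_3+\varepsilon .$$
The active predictor $X_2$ is independent of $Y$, while every inactive predictor correlated with $X_3$ is informative. Guo et al. close by asking for an extension that avoids the marginal signal assumption, and for one that handles interactions.

Error control for $\mathcal S$ is usually obtained by restricting the covariance or the model. Model-X knockoffs need the law of $\mathbf X$ (Candès et al. 2018) or accurate estimates of its full conditionals (Barber, Candès, and Samworth 2020). For normal predictors with $p\gg n$, this has meant a sparse precision matrix (Fan et al. 2020; Huang and Janson 2020). Knockoffs applied after screening control the FDR for $\mathcal S$ provided that no active predictor was lost (Barber and Candès 2019; Liu et al. 2022). Javanmard and Montanari (2014) allow a dense precision matrix but assume a linear model. The model-free tests of Guo et al. (2025) use sparse regressions among the predictors, and they detect only signals that appear in $\mathbb E(\mathbf X\mid Y)$.

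Interaction screening at a cost linear in $p$ has relied on heredity (Hao and Zhang 2014), on stepwise detectability (Jiang and Liu 2014), or on marginal signals for the squared variables (Fan et al. 2016; Kong et al. 2017). Andoni et al. (2014) need none of these, but their predictors are independent. Andoni et al. (2019) allow highly correlated normal predictors when the response is a single monomial.

In this article we answer both questions of Guo et al. for normal predictors. The covariance is unknown, and we require only bounded variances and a lower bound on its smallest eigenvalue. We first obtain FDR and PFER control for $\mathcal S$ under (1) and sparsity alone. Any utility may be used, and the screening step is allowed to fail. We then prove that forward marginal screening does not fail in polynomial interaction models, whatever the order and number of the interactions, once the active predictors are sufficiently important. Two lower bounds show what cannot be improved.

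Section 2 describes the procedure. Section 3 gives the general theory, three examples and the lower bounds. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2. Screening for Active Predictors with Error Rate Control

### 2.1. FDR Control

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$ and $Y$ is real. For a selected set $\mathcal M$, define
$$\mathrm{FDR}(\mathcal M)=\mathbb E\frac{|\mathcal M\setminus\mathcal S|}{|\mathcal M|\vee1},\qquad \mathrm{PFER}(\mathcal M)=\mathbb E|\mathcal M\setminus\mathcal S|,$$
and write $s=|\mathcal S|\vee1$. Split the data into $\mathcal D_1$ and $\mathcal D_2$, of sizes $n_1$ and $n_2$. From $\mathcal D_1$ we choose a set $\mathcal A$ of $m$ candidates, where $2\le m\le p$.

Let $\mathbf e_j$ be the $j$th coordinate vector. If $j$ is inactive, the residual $\mathbf e_j^\top\boldsymbol\Sigma^{-1}\mathbf X$ is independent of $Y$. This residual cannot be estimated in general when $p\gg n$, but much less is needed. A linear combination that has small covariance with each single $X_k$, $k\ne j$, is nearly independent of any $s$ of them jointly. It is then nearly independent of $Y$, although $\mathcal S$ is unknown.

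We find such a combination in one pass through the predictors $\mathbf X_1,\ldots,\mathbf X_{n_1}$ of $\mathcal D_1$. Put $h=\sqrt{\log p/n_1}$ and $\mathbf G_0=\mathbf 0$. For $t=1,\ldots,n_1$, set

$$\boldsymbol\theta_t=\frac{\sinh(h\mathbf G_{t-1})}{16h\sum_{k}\cosh(hG_{t-1,k})},\qquad \mathbf G_t=\mathbf G_{t-1}+\mathbf e_j-\mathbf X_t\mathbf X_t^\top\boldsymbol\theta_t,\tag{2}$$

where $\sinh$ acts on each coordinate. Let $\widehat{\boldsymbol\theta}_j=n_1^{-1}\sum_t\boldsymbol\theta_t$. We call $U_j=\widehat{\boldsymbol\theta}_j^\top\mathbf X$ the *decoupled predictor*. Recursion (2) is the exponentiated gradient method of Kivinen and Warmuth (1997).

Next take $m$ disjoint blocks of size $b\le n_2/m$ from $\mathcal D_2$, one for each candidate. Let $\widehat\omega_j$ be any nonnegative marginal utility of $(U_j,Y)$ computed on the block of $j$. Let $\widetilde\omega_j$ be the same utility after one uniform random permutation of the values of $U_j$ in that block. Define
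$$W_j=\operatorname{sgn}(\widehat\omega_j-\widetilde\omega_j)\,(\widehat\omega_j\vee\widetilde\omega_j),\qquad \mathcal M(t)=\{j\in\mathcal A:W_j\ge t\},$$
with $\operatorname{sgn}(0)=0$. For a target level $\alpha$ we select $\mathcal M(L)$, where

$$L=\min\left\{t:\frac{1+\#\{j:W_j\le-t\}}{|\mathcal M(t)|\vee1}\le\alpha\right\}.\tag{3}$$

Here $t$ ranges over the nonzero values of $|W_j|$, and $\min\emptyset=\infty$. This is the threshold of Barber and Candès (2015) that Guo et al. (2023) use. Separate blocks make the $W_j$ independent given $\mathcal D_1$, so no weak dependence condition is needed. Wen, Ren, and Zou (2026) resplit the sample for each covariate with a similar aim.

### 2.2. Per Family Error Rate Control

For an integer target $k_0\ge1$ we select $\mathcal M(L')$, where
$$L'=\min\{t:1+\#\{j:W_j\le-t\}\le k_0\}.\tag{4}$$

A second rule lets every candidate use all of $\mathcal D_2$. The leading term of the dependence left between an inactive $U_j$ and $Y$ is odd in $U_j$, so taking absolute values removes it. Let $P_j$ be a permutation $p$-value for any utility of $(|U_j|,Y)$ on $\mathcal D_2$. For a real target $k_0\ge1/m$, the *folded rule* selects
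$$\mathcal M_{\rm F}=\{j\in\mathcal A:P_j\le k_0/m\}.$$

### 2.3. A Data-Driven Candidate Set

To choose $\mathcal A$ we use the utility
$$\omega(Z,Y)=\sup_{z,y}\big|\Pr(Z\le z,Y\le y)-\Pr(Z\le z)\Pr(Y\le y)\big|\tag{5}$$
and its empirical version. For a binary response, it is proportional to the Kolmogorov filter of Mai and Zou (2013). We apply it to residualized predictors, a device proposed by Zhu et al. (2011) and Zhong and Zhu (2015).

**Algorithm 1: Screening, decoupling and reflection**

- *Step 1:* Start with $\mathcal A=\emptyset$ and repeat the following $m$ times on $\mathcal D_1$. Regress each $X_j$, $j\notin\mathcal A$, on $\mathbf X_{\mathcal A}$ by least squares. Add the index whose residual has the largest empirical utility (5).
- *Step 2:* Compute $\widehat{\boldsymbol\theta}_j$ by (2) for $j\in\mathcal A$.
- *Step 3:* With the utility (5) on $\mathcal D_2$, output $\mathcal M(L)$, $\mathcal M(L')$ or $\mathcal M_{\rm F}$.

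A direct computation of $\mathcal M(L)$ or $\mathcal M(L')$ takes $O(mn^2p)$ operations. No interaction term is ever formed.

## 3. Theoretical Results

### 3.1. General Settings

The letters $c$ and $C$ denote positive absolute constants, which may differ between occurrences. Subscripts indicate any dependence.

**Condition 1 (Design).** $\mathbf X\sim N(\mathbf 0,\boldsymbol\Sigma)$, with $\Sigma_{jj}\le1$ for all $j$ and $\boldsymbol\Sigma\succeq\lambda\mathbf I$ for some $\lambda>0$.

The largest eigenvalue is unrestricted, so equicorrelated and factor designs are allowed. The procedure does not use $\lambda$. We begin with a finite-sample property of (2).

**Proposition 1.** Suppose Condition 1 holds and $n_1\ge256\log p$. With probability at least $1-3p^{-2}$, for all $j\le p$,
$$\|\boldsymbol\Sigma\widehat{\boldsymbol\theta}_j-\mathbf e_j\|_\infty\le\delta_n:=\frac{52}{\lambda}\sqrt{\frac{\log p}{n_1}},\qquad \widehat{\boldsymbol\theta}_j^\top\boldsymbol\Sigma\widehat{\boldsymbol\theta}_j\le\frac6\lambda .$$

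Javanmard and Montanari (2014) impose the corresponding constraint with the *sample* covariance, which is enough in a linear model. Here it holds for the population covariance, and this is what permits arbitrary responses and utilities. The vector $\widehat{\boldsymbol\theta}_j$ need not be close to $\boldsymbol\Sigma^{-1}\mathbf e_j$. The idea of driving average gradients to zero without estimating the target is familiar in online learning (Gupta et al. 2022; Angelopoulos, Jordan, and Tibshirani 2025).

The next two theorems hold for any choice of $\mathcal A$ based on $\mathcal D_1$, any utility, and any conditional law satisfying (1).

**Theorem 1.** Suppose Condition 1 holds, $b\ge\log(2m)$, and
$$\Delta_n:=\left\{\frac{b\,s\log(2m)\log p}{\lambda^3n_1}\right\}^{1/2}\le c .$$
Then
$$\mathrm{FDR}(\mathcal M(L))\le\alpha(1+C\Delta_n)+3p^{-2},\qquad \mathrm{PFER}(\mathcal M(L'))\le k_0(1+C\Delta_n)+3p^{-1}.$$

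The theorem has no signal condition and does not assume $\mathcal S\subseteq\mathcal A$. Sparsity of the response takes the place of sparsity of the precision matrix. The price is that each block must be smaller than $n_1/(s\log p)$. The folded rule avoids this price.

**Theorem 2.** Suppose Condition 1 holds, $n_2\le n_1$, and
$$\Delta_n':=\lambda^{-3}s\log p\,\{\log(2m)/n_1\}^{1/2}\le c .$$
Then $\mathrm{PFER}(\mathcal M_{\rm F})\le k_0(1+C\Delta'_n)+3p^{-1}$.

We turn to sure screening. The next condition is a property of the model, and Section 3.2 proves it for three classes.

**Condition 2 (Unlinking).** There are a positive semidefinite matrix $\boldsymbol\Gamma$ and a number $\kappa\ge1$ such that, for every $Z=\mathbf a^\top\mathbf X$ of unit variance,
$$\omega(Z,Y)\ge(\mathbf v^\top\boldsymbol\Gamma\mathbf v)^\kappa,\qquad \mathbf v=\operatorname{cov}(\mathbf X,Z).\tag{6}$$
Moreover, $\mathcal S\ne\emptyset$ and $\tau:=\min_{j\in\mathcal S}\Gamma_{jj}>0$.

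*Remark 1.* In the examples, $\Gamma_{jj}$ measures the effect of $X_j$ with the other predictors held fixed. Thus $\tau$ is not a marginal signal. The model in Section 1 satisfies Condition 2 with normal errors, although $X_2\perp Y$.

**Theorem 3.** Suppose Conditions 1–2 hold, put $\eta=(\lambda^2\tau/24)^\kappa$, and assume
$$\frac{\log m}{m}+\frac{\log m}{b}+\frac{m\log p}{n_1}\le c\eta^2.\tag{7}$$
Then $s\le m$, and with probability at least $1-Cm^{-2}$, Algorithm 1 satisfies the following:

(i) $\mathcal S\subseteq\mathcal M(L')$;

(ii) $\mathcal S\subseteq\mathcal M(L)$, if $s\ge1/\alpha$;

(iii) $\mathcal S\subseteq\mathcal M_{\rm F}$, if (6) also holds with $\omega(|Z|,Y)$ on its left side.

The restriction in (ii) arises because (3) never selects a nonempty set of fewer than $1/\alpha$ predictors. One choice of $m$ and $b$, depending only on $n$ and $p$, gives both error control and sure screening.

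**Corollary 1.** Let $p\ge n\to\infty$ and $\log p=o(n)$, and suppose Condition 1 holds with $\lambda$ fixed. Run Algorithm 1 with $n_1=\lceil n/2\rceil$ and $m=b=\lfloor(n/\log p)^{1/3}\rfloor$.

(i) If $s=O\{(n/\log p)^{1/2}\}$, then $\limsup\mathrm{FDR}(\mathcal M(L))\le\alpha$ and $\limsup\mathrm{PFER}(\mathcal M(L'))\le k_0$.

(ii) Suppose Condition 2 holds with $\kappa$ fixed and $\tau\ge(\log p/n)^{1/(7\kappa)}$. Then the requirement in (i) holds automatically, and $\Pr\{\mathcal S\subseteq\mathcal M(L')\}\to1$. The same is true of $\mathcal M(L)$ when $s\ge1/\alpha$.

### 3.2. Examples

Condition 1 is assumed throughout this section.

**Example 3.1 (Interactions of any order).** Let
$$Y=\Lambda\{F(\mathbf X,\varepsilon)\},$$
where $\Lambda$ is unknown and strictly increasing, $\varepsilon$ is independent of $\mathbf X$, and $F(\cdot,\varepsilon)$ is a polynomial of degree at most $d$ for each $\varepsilon$. This includes additive errors, polynomial heteroscedasticity and random coefficients. Scale $F$ so that $\mathbb E|F|^r\le1$ for some $r\ge4$.

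**Proposition 2.** In Example 3.1, inequality (6) holds for both $\omega(Z,Y)$ and $\omega(|Z|,Y)$, with
$$\boldsymbol\Gamma=c_{d,r}\,\mathbb E(\nabla_{\mathbf x}F\,\nabla_{\mathbf x}F^\top),\qquad\kappa=dr/(r-3).$$

A polynomial that is independent of a normal linear form is constant in the corresponding direction; see Kagan, Linnik, and Rao (1973). Proposition 2 is a quantitative version. Its constant does not depend on $p$, $s$, $\boldsymbol\Sigma$ or the number of monomials. The proof uses the squared response, as do Andoni et al. (2014) and Fan et al. (2016).

For $F=f(\mathbf X)+\varepsilon$, a lower bound on $\tau$ follows from the usual lower bound on coefficients. If every nonzero coefficient of $f$ has modulus at least $\beta$, then $\mathbb E(\partial_jf)^2\ge\lambda^{d-1}\beta^2$ for active $j$. To see this, write $\mathbf X$ as $\sqrt\lambda$ times a standard normal vector plus an independent remainder. Then take the Hermite coefficient belonging to a monomial of highest degree in $\partial_jf$.

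Suppose, in particular, that $\varepsilon$ is normal, $\mathbb EF^2$ is bounded, and $\mathbb E(\partial_jf)^2\gtrsim1/s$ for all active $j$. Every moment of $F$ is then bounded, because the $L^r$ norms of normal polynomials of fixed degree are equivalent in all dimensions (Janson 1997, chap. 5). We may therefore take $2\kappa<2d+1/3$. Fix $d$ and $\lambda$, let $p\ge n$ and $s\to\infty$, and use equal halves with $m=b=\lceil s^{2d+1/3}\rceil$. Theorems 1 and 3 then give FDR control and sure screening as soon as
$$n\ge s^{4d+1}\log p.\tag{8}$$

**Example 3.2 (Nonnegative responses).** Let $Y\ge0$ and $\mathbb EY^r\le1$ for some $r\ge4$. Suppose that $\mu(\mathbf x)=\mathbb E(Y\mid\mathbf X=\mathbf x)$ is a polynomial of degree at most $d$ involving every active predictor. The conditional law is otherwise arbitrary. After rescaling, this covers Poisson regression with mean $(\boldsymbol\beta^\top\mathbf x)^2$.

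**Proposition 3.** In Example 3.2, the conclusion of Proposition 2 holds with $\mu$ in place of $F$.

**Example 3.3 (Index models).** Let $Y\perp\mathbf X\mid\boldsymbol\beta^\top\mathbf X$, where the index has unit variance and is not independent of $Y$. Binary responses are included.

**Proposition 4.** In Example 3.3, Condition 2 holds with $\boldsymbol\Gamma=c_0\boldsymbol\beta\boldsymbol\beta^\top$. Both $c_0>0$ and $\kappa$ depend only on the law of $(\boldsymbol\beta^\top\mathbf X,Y)$.

### 3.3. Lower Bounds

Proposition 1 leaves a correlation of order $\sqrt{s\log p/n_1}$ between an inactive $U_j$ and the response. No linear combination learned from the predictors does better. In the next theorem, correlations refer to a new observation, with $\widehat{\boldsymbol\theta}$ held fixed.

**Theorem 4.** Fix $r_0\in(0,1)$, and let $p\ge n^3$ and $s\log p/n\to0$. Consider any rule that computes $\widehat{\boldsymbol\theta}\ne\mathbf 0$ from $n$ copies of $\mathbf X$, and put $U=\widehat{\boldsymbol\theta}^\top\mathbf X$. There are designs satisfying Condition 1 with $\lambda=1/4$, and linear models with $|\mathcal S|=s$ and $1\notin\mathcal S$, for which
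$$\Pr\left\{\operatorname{corr}(U,X_1)\ge r_0,\ \operatorname{corr}(U,Y)\le\frac{r_0}{40}\sqrt{\frac{s\log p}{n}}\right\}\to0 .$$

The second bound concerns the exponent in (8). A statistical query algorithm (Kearns 1998) adaptively chooses functions $\phi(\mathbf x,y)\in[-1,1]$. For each one it receives $\mathbb E\phi(\mathbf X,Y)$ up to an error of at most $\varsigma$. The tolerance $\varsigma=n^{-1/2}$ represents a sample of size $n$.

**Theorem 5.** Let $d$ and $s$ be even, with $s\ge C_d$, $p\ge2s^2$ and $\varsigma\ge C_ds^{-d/4}$. Consider a randomized algorithm that makes at most $N$ queries and outputs at most $m$ predictors. There is a model $Y=f(\mathbf X)+2\varepsilon$, with $(\mathbf X,\varepsilon)$ standard normal and $f$ of degree $d$, such that:

(i) $|\mathcal S|=s$, $\mathbb Ef^2\le C_d$, and $\mathbb E(\partial_jf)^2\ge1/s$ for all $j\in\mathcal S$;

(ii) for some admissible answers, the output contains $\mathcal S$ with probability at most $4s^2(4N\varsigma^{-2}+m^2)/p^2$.

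Within this computational model, screening with far fewer than $s^{d/2}$ observations therefore has a cost quadratic in $p$, up to powers of $s$.

## 4. Concluding Remarks

For normal predictors, marginal utilities and a reflection threshold suffice to control error rates for the active set in every sparse model. In polynomial interaction models they also retain that set, without heredity or a marginal signal condition.

The results are theoretical. We report no numerical study, and the constants have not been optimized. The exponents $4d+1$ in (8) and $d/2$ in Theorem 5 agree only in order, and Theorem 5 applies only to statistical query algorithms. Theorem 4 does not cover methods that use the responses when decoupling, and these may allow larger blocks for particular utilities.

Normality cannot simply be dropped. With independent random signs as predictors, $Y=X_1\cdots X_d+\varepsilon$ is independent of every set of fewer than $d$ of them. It remains open which other designs admit both guarantees.

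## Appendix: Proofs

**Proof of Proposition 1.** Fix $j$ and put $\sigma_t^2=\boldsymbol\theta_t^\top\boldsymbol\Sigma\boldsymbol\theta_t$. We have $h\le1/16$ and $\sigma_t\le\|\boldsymbol\theta_t\|_1\le1/(16h)$. Let $\mathbb E_t$ denote expectation given the first $t-1$ observations.

Let $u=\pm h(\iota-X_{tk}\mathbf X_t^\top\boldsymbol\theta_t)$, with $\iota\in\{0,1\}$. For two standard normal variables $\xi,\xi'$,
$$u^2\le2h^2(\iota+\sigma_t^2\xi^2\xi'^2),\qquad |u|\le1/16+(\xi^2+\xi'^2)/32.$$
The inequality $e^u\le1+u+u^2e^{|u|}/2$ and the Cauchy–Schwarz inequality give
$$\mathbb E_te^u\le1+\mathbb E_tu+h^2e^{1/16}\{\iota(8/7)^{1/2}+3\sigma_t^2(8/7)^{5/2}\}\le1+\mathbb E_tu+5h^2(\iota+\sigma_t^2).\tag{A.1}$$

Let $\Psi_t=\sum_k\cosh(hG_{tk})$, so that $\sinh(h\mathbf G_{t-1})=16h\Psi_{t-1}\boldsymbol\theta_t$. By (A.1),
$$\mathbb E_t\Psi_t\le\Psi_{t-1}\{1+16h^2(\theta_{tj}-\sigma_t^2)+5h^2(1+\sigma_t^2)\}.$$
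Since $16\theta_{tj}\le16\sigma_t/\sqrt\lambda\le8\sigma_t^2+8/\lambda$ and $\lambda\le1$, the right side is at most $\Psi_{t-1}\exp\{h^2(13/\lambda-3\sigma_t^2)\}$. Hence
$$\mathbb E\Big\{\Psi_{n_1}\exp\Big(3h^2\sum_t\sigma_t^2\Big)\Big\}\le p^{1+13/\lambda}.$$
By Markov's inequality and $\cosh x\ge e^{|x|}/2$, with probability at least $1-p^{-3}$,
$$h\|\mathbf G_{n_1}\|_\infty+3h^2\sum_t\sigma_t^2\le18\lambda^{-1}\log p.\tag{A.2}$$
In particular $n_1^{-1}\sum_t\sigma_t^2\le6/\lambda$, and the second assertion follows by convexity.

Put $\mathbf M=\sum_t(\mathbf X_t\mathbf X_t^\top-\boldsymbol\Sigma)\boldsymbol\theta_t$. By (A.1) with $\iota=0$, each variable $\exp(\pm hM_k-5h^2\sum_t\sigma_t^2)$ has mean at most one. Outside a further event of probability $2p^{-3}$,
$$h\|\mathbf M\|_\infty\le5h^2\sum_t\sigma_t^2+4\log p\le34\lambda^{-1}\log p.$$
Finally, $n_1(\mathbf e_j-\boldsymbol\Sigma\widehat{\boldsymbol\theta}_j)=\mathbf G_{n_1}+\mathbf M$. Combine this with (A.2) and take a union bound over $j$. □

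In the next two proofs we condition on $\mathcal D_1$ and assume the event of Proposition 1. Its complement contributes at most $3p^{-2}$ to the FDR and $3p^{-1}$ to the PFER. For small $c$, the hypothesis of either theorem gives $n_1\ge256\log p$ and $\delta_n\le1/2$. Then $\operatorname{sd}(U_j)\ge\operatorname{cov}(U_j,X_j)\ge1/2$.

For $j\notin\mathcal S$, write the standardized $U_j$ as
$$U=\rho V+(1-\rho^2)^{1/2}\xi.\tag{A.3}$$
Here $V$ and $\xi$ are standard normal, $\rho\ge0$, and $\rho V$ is the projection of $U$ on $\mathbf X_{\mathcal S}$. If the projection vanishes, take $V$ independent of everything else. By normality and (1), $\xi$ is independent of $(V,Y)$. Proposition 1 gives
$$\rho\le\bar\rho:=2\delta_n(s/\lambda)^{1/2}=104\{s\log p/(\lambda^3n_1)\}^{1/2}\le1/2.$$

**Proof of Theorem 1.** We follow the likelihood ratio approach of Barber, Candès, and Samworth (2020). For an inactive candidate $j$, let $\mathbf U,\mathbf V,\boldsymbol\xi,\mathbf Y\in\mathbb R^b$ collect the variables on its block. Let $\Pi$ be its permutation matrix.

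Given $(\mathbf V,\mathbf Y)$, the density of $\mathbf U$ is a permutation invariant function times $\exp\{\rho\mathbf V^\top\mathbf u/(1-\rho^2)\}$. The map $(\mathbf u,\Pi)\mapsto(\Pi\mathbf u,\Pi^{-1})$ is an involution that preserves the product of Lebesgue and uniform measure. It changes the sign of $W_j$. Consequently, given $\mathbf V$, $\mathbf Y$ and the unordered pair $\{\mathbf U,\Pi\mathbf U\}$, the value $|W_j|$ is fixed. If it is nonzero, the odds of a positive sign are at most $e^{\ell_j}$, where
$$\ell_j=\frac{\rho}{1-\rho^2}\,|\mathbf V^\top(\mathbf I-\Pi)\mathbf U|$$
is also fixed.

Condition on these quantities for all inactive candidates, and on $W_j$ for all active ones. Put $\ell=\max_j\ell_j$. List the nonzero inactive statistics in decreasing order of magnitude, and let $B_i$ indicate that the $i$th is negative. The $B_i$ are independent, with success probabilities at least $\pi=1/(1+e^\ell)$.

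We use Lemma 1 in the supplement to Barber and Candès (2019). It states that for such variables,
$$\mathbb E\frac{1+J}{1+B_1+\cdots+B_J}\le\frac1\pi$$
whenever $J$ is a reverse stopping time for the filtration generated by $(B_1+\cdots+B_i,B_{i+1},B_{i+2},\ldots)$. The number $J$ of inactive candidates with $|W_j|\ge L$ is such a time. By (3), the false discovery proportion is at most
$$\alpha\,\frac{J-\sum_{i\le J}B_i}{1+\sum_{i\le J}B_i},$$
whose conditional mean is at most $\alpha(1/\pi-1)=\alpha e^\ell$. Under (4), every false discovery precedes the $k_0$th negative sign in the list. The conditional mean of their number is thus at most $k_0e^\ell$.

It remains to bound $\mathbb Ee^\ell$. Given $\Pi$, the variable $T=\mathbf V^\top(\mathbf I-\Pi)\mathbf U$ is a quadratic form in the standard normal vector $(\mathbf V,\boldsymbol\xi)\in\mathbb R^{2b}$. Its symmetric matrix has operator norm at most 2 and trace in $[0,b\rho]$. Since $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$,
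$$\mathbb Ee^{tT}\le\exp(|t|b\bar\rho+16bt^2),\qquad|t|\le1/8.$$
Take $q=\{\log(2m)/b\}^{1/2}/(16\bar\rho)$. Then $2q\bar\rho\le1/8$, and $q\ge1$ for small $c$. Therefore
$$\mathbb Ee^{q\ell}\le2m\exp(66q^2b\bar\rho^2)\le(2m)^2.$$
Jensen's inequality gives $\mathbb Ee^\ell\le\exp[32\bar\rho\{b\log(2m)\}^{1/2}]\le1+C\Delta_n$. □

**Proof of Theorem 2.** Fix an inactive candidate. Let $\mathbb Q$ be the product of the laws of $|U|$ and $(V,Y)$. By (A.3), the true joint law has a density $R$ relative to $\mathbb Q$, with
$$\log R=-\frac12\log(1-\rho^2)-\frac{\rho^2(u^2+v^2)}{2(1-\rho^2)}+\log\cosh\frac{\rho uv}{1-\rho^2}.$$
Writing $w=1+u^2+v^2$, we have both $|\log R|\le C\rho^2w^2$ and $|\log R|\le C\rho w$. Also $\mathbb E_{\mathbb Q}\log R\le0$. If $q\bar\rho$ is below a small absolute constant, it follows that
$$\mathbb E_{\mathbb Q}R^q\le1+\tfrac12q^2\,\mathbb E_{\mathbb Q}\{(\log R)^2e^{q|\log R|}\}\le1+Cq^2\bar\rho^4.$$

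Choose $q=c_1\log(2m)/\Delta_n'$. Since $\log(2m)\le2\log p$, we have $q\bar\rho\le Cc_1$, so the last display applies when $c_1$ is small. Taking $c$ smaller still ensures $q\ge1$. The $p$-value is valid under $\mathbb Q$, and Hölder's inequality gives
$$\Pr(P_j\le k_0/m)\le(k_0/m)^{1-1/q}\exp(Cn_2q\bar\rho^4)\le(k_0/m)e^{C\Delta_n'}.$$
Here we used $m/k_0\le m^2$ and $n_2\le n_1$. Now sum over the inactive candidates. □

For $j\notin B$, let $Z_{j|B}$ be the standardized population residual of $X_j$ on $\mathbf X_B$. Put $\omega_{j|B}=\omega(Z_{j|B},Y)$, and let $\widehat\omega_{j|B}$ be the corresponding statistic of Step 1.

**Lemma A.1.** (i) For a sample of size $N$ and $x\ge1$, the empirical version of (5) is within $C\sqrt{x/N}$ of its population value with probability at least $1-e^{-x}$. If the values of $Z$ are distinct, then given the data, the randomly permuted version is at most $C\sqrt{x/N}$ with the same probability.

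(ii) If $m\log p\le cn_1$, then with probability at least $1-p^{-2}$,
$$\max_{|B|<m,\ j\notin B}|\widehat\omega_{j|B}-\omega_{j|B}|\le C\sqrt{m\log p/n_1}.$$

*Proof.* We use two standard bounds, each valid with probability $1-e^{-x}$ (Vershynin 2018, Theorems 8.3.23 and 4.6.1, with the bounded differences inequality). Empirical probabilities over a class of VC dimension $k$ have uniform error at most $C\sqrt{(k+x)/N}$. When $k+x\le N$, the same bound holds in operator norm for the sample second moment matrix of $N(\mathbf 0,\mathbf I_k)$.

The first bound, applied to quadrants, proves the first claim in (i). Breaking ties in $Y$ can only increase the statistic. Without ties, its permutation law is its sampling law for independent continuous variables. This proves the second claim.

For (ii), fix a set of $m$ coordinates. The sets $\{\mathbf a^\top\mathbf X\le z,Y\le y\}$, with $\mathbf a$ supported on them, have VC dimension $O(m)$. Apply both bounds with $x=(m+3)\log p$, and take a union bound over the coordinate sets. All errors are then at most $\epsilon=C\sqrt{m\log p/n_1}\le1/2$.

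The fitted residual is proportional to $Z_{j|B}-\mathbf w^\top\boldsymbol\Sigma_{BB}^{-1/2}\mathbf X_B$, where $\|\mathbf w\|\le\epsilon/(1-\epsilon)$. Its angle with $Z_{j|B}$ in $L^2$ is at most $2\epsilon$. Two standard normal variables at angle $\vartheta$ fall on opposite sides of any fixed level with probability at most $\vartheta/\pi$. The two population utilities therefore differ by at most $\epsilon$, and the VC bound completes the proof. □

**Proof of Theorem 3.** We first note two consequences of (6). Take $Z$ proportional to $\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf X$ with $\|\mathbf u\|=1$, so that $\mathbf v=\mathbf u/(\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u)^{1/2}$. Since $\omega\le1$, we get $\|\boldsymbol\Gamma\|\le1/\lambda$. If $\mathbf u=\mathbf e_j$ with $j\notin\mathcal S$, then $Z\perp Y$ and $\Gamma_{jj}=0$. Thus $\boldsymbol\Gamma$ vanishes outside $\mathcal S\times\mathcal S$.

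Assume the events of Proposition 1 and Lemma A.1(ii), and condition on $\mathcal D_1$. Let $j_1,\ldots,j_m$ be the selected indices and $B_t=\{j_1,\ldots,j_{t-1}\}$. For a new observation, the variables $Z_t=Z_{j_t|B_t}$ are independent.

We use an information argument similar to that of Bresler (2015). Represent $Y$ as the quantile transform of a uniform variable $T$, and put $Y'=\lceil mT\rceil$. By independence, the mutual informations satisfy
$$\sum_tI(Z_t;Y')\le I(Z_1,\ldots,Z_m;Y')\le\log m.$$
Each event $\{Y\le y\}$ differs from an event determined by $Y'$ by probability at most $1/m$. Pinsker's inequality then gives a step $t$ with
$$\omega_{j_t|B_t}\le\{\log m/(2m)\}^{1/2}+1/m.$$
By the greedy choice of $j_t$, Lemma A.1(ii) and (7), we have $\omega_{j|B_t}<\eta$ for every $j\notin B_t$.

Suppose that $D=\mathcal S\setminus B_t$ is nonempty. The matrix $\mathbf K=\operatorname{cov}(\mathbf X_D\mid\mathbf X_{B_t})$ satisfies $\mathbf K\succeq\lambda\mathbf I$ and $K_{jj}\le1$. For $j\in D$, the vector $\mathbf v_j=\operatorname{cov}(\mathbf X,Z_{j|B_t})$ is zero on $B_t$ and equals $\mathbf K\mathbf e_j/\sqrt{K_{jj}}$ on $D$. Hence
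$$\sum_{j\in D}\mathbf v_j^\top\boldsymbol\Gamma\mathbf v_j\ge\operatorname{tr}(\mathbf K\boldsymbol\Gamma_{DD}\mathbf K)\ge\lambda^2\tau|D|.$$
By (6), some $j\in D$ has $\omega_{j|B_t}\ge\eta$, a contradiction. Therefore $\mathcal S\subseteq\mathcal A$ and $s\le m$.

Because $\eta\le\lambda^2\tau/24$ and $\lambda\tau\le1$, condition (7) now gives $s\delta_n^2/\lambda\le\tau/4$. For $j\in\mathcal S$ and $\mathbf v=\operatorname{cov}(\mathbf X,U_j)/\operatorname{sd}(U_j)$, Proposition 1 yields
$$(\mathbf v^\top\boldsymbol\Gamma\mathbf v)^{1/2}\ge(\lambda/6)^{1/2}\{\tau^{1/2}-\delta_n(s/\lambda)^{1/2}\}\ge(\lambda\tau/24)^{1/2}.$$
So $\omega(U_j,Y)\ge\eta$.

Apply Lemma A.1(i) with $x=3\log m$. With probability at least $1-2m^{-2}$, we have $\widehat\omega_j\ge3\eta/4$ for all $j\in\mathcal S$, and $\widetilde\omega_j\le\eta/4$ for all $j\in\mathcal A$. Then $t_*=\min_{j\in\mathcal S}W_j\ge3\eta/4$, and no statistic is at or below $-t_*$. Thus $L'\le t_*$, and also $L\le t_*$ when $s\ge1/\alpha$.

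Under the hypothesis of (iii), $\omega(|U_j|,Y)\ge\eta$ for all active $j$. The same lemma gives $P_j\le m^{-3}\le k_0/m$ for all of them, with probability at least $1-m^{-2}$. □

**Proof of Corollary 1.** We have $m\to\infty$ and $\log p/n\asymp m^{-3}$. In (i), $\Delta_n^2=O(sm^{-2}\log m)\to0$, so Theorem 1 applies. In (ii), the left side of (7) is $O(m^{-1}\log m)$, while $\eta^2\gtrsim m^{-6/7}$. Theorem 3 applies and also gives $s\le m$. □

**Proof of Proposition 2.** Constants may depend on $d$ and $r$. The utility is invariant under $\Lambda$, so assume $Y=F$. Write $\mathbf X=\mathbf vZ+\mathbf X^\circ$, with $\mathbf X^\circ$ independent of $Z$, and set
$$F_z=F(\mathbf vz+\mathbf X^\circ,\varepsilon)=\sum_{k=0}^dA_kz^k.$$
The $A_k$ are square integrable and independent of $Z$. The function
$$Q(z)=\tfrac12(\mathbb EF_z^2+\mathbb EF_{-z}^2)$$
is a polynomial of degree at most $2d$, and $Q(Z)=\mathbb E(F^2\mid|Z|)$. Let $\nu$ be the standard deviation of $Q(Z)$. Both $\nu$ and $\mathbb EQ(Z)$ are at most one.

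All norms on univariate polynomials of degree at most $2d$ are equivalent. Hence $Q(z)\le1+C\nu T^{2d}$ whenever $|z|\le T$ and $T\ge1$. Take $T=\nu^{-1/(2d)}$, letting $T\to\infty$ if $\nu=0$. Then $\|F_z\|_2\le C$ on the whole interval $[-T,T]$. Lagrange interpolation at the points $iT/d$, $0\le i\le d$, gives $\|A_k\|_2\le CT^{-k}$. Since $\mathbf v^\top\nabla F=\sum_kkA_kZ^{k-1}$,
$$\mathbb E(\mathbf v^\top\nabla F)^2\le CT^{-2}=C\nu^{1/d}.\tag{A.4}$$

Assume $\nu>0$, and let $g=\{Q-\mathbb EQ(Z)\}/\nu$. This polynomial has coefficients bounded by $C$. Put $\omega_*=\omega(|Z|,Y)$ and $H(z,y)=\operatorname{cov}\{\mathbb I(|Z|\le z),\mathbb I(F\le y)\}$. Hoeffding's covariance identity gives
$$\nu=\operatorname{cov}\{g(|Z|),F^2\}=\int_0^\infty\!\!\int_{\mathbb R}2y\,g'(z)H(z,y)\,dy\,dz.$$
We have $|H(z,y)|\le\min(\omega_*,e^{-z^2/2},|y|^{-r})$. For $0<a\le1$, we also have $\int2|y|\min(a,|y|^{-r})\,dy\le4a^{1-2/r}$. Therefore
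$$\nu\le4\omega_*^{1-3/r}\int_0^\infty|g'(z)|e^{-z^2/(2r)}dz\le C\omega_*^{1-3/r}.\tag{A.5}$$
Together, (A.4) and (A.5) prove the claim for $|Z|$. The claim for $Z$ follows from $\omega_*\le2\omega(Z,Y)$. □

**Proof of Proposition 3.** Repeat the preceding proof with $F_z=\mu(\mathbf vz+\mathbf X^\circ)\ge0$ and
$$Q(z)=\tfrac12(\mathbb EF_z+\mathbb EF_{-z})=\tfrac12(\|F_z\|_1+\|F_{-z}\|_1).$$
Interpolation in $L^1$ gives $\|\mathbf v^\top\nabla\mu\|_1\le C\nu^{1/(2d)}$. The $L^1$ and $L^2$ norms of normal polynomials of degree at most $d$ are equivalent, with constants depending only on $d$ (Janson 1997, chap. 5). So (A.4) holds. Now $\nu=\operatorname{cov}\{g(|Z|),Y\}$, and $\int_0^\infty\min(a,y^{-r})\,dy\le2a^{1-2/r}$ gives (A.5). □

**Proof of Proposition 4.** The Hermite polynomials $\mathrm{He}_k$ are complete. Hence there are $y$ and $k\ge1$ for which $a=\mathbb E\{\mathbb I(Y\le y)\mathrm{He}_k(\boldsymbol\beta^\top\mathbf X)\}\ne0$. Mehler's formula and Hoeffding's identity give
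$$|a|\,|\boldsymbol\beta^\top\mathbf v|^k=|\operatorname{cov}\{\mathrm{He}_k(Z),\mathbb I(Y\le y)\}|\le\int|\mathrm{He}_k'(z)|\min\{\omega(Z,Y),e^{-z^2/2}\}\,dz.$$
The integral is at most $C_k\,\omega(Z,Y)^{1/2}$, which proves (6) with $\kappa=k$. Every active predictor has $\beta_j\ne0$, so $\tau>0$. □

**Proof of Theorem 4.** Normalize $\|\widehat{\boldsymbol\theta}\|=1$. Take $s$ disjoint groups of size $q=\lfloor(p-1)/s\rfloor$ in $\{2,\ldots,p\}$. Form $\mathcal S$ by drawing one index uniformly from each group. With $X_2,\ldots,X_p,\xi$ independent standard normal and $a^2=\log p/(16n)$, set
$$X_1=a\sum_{k\in\mathcal S}X_k+\xi/\sqrt2,\qquad Y=s^{-1/2}\sum_{k\in\mathcal S}X_k.$$
Since $sa^2\to0$, eventually Condition 1 holds with $\lambda=1/4$, and $1/2\le\operatorname{sd}(U)\le2$.

Fix the indices drawn from all groups but one. Let $\mathbb P_0$ be the law of the sample with that group's term deleted from $X_1$. The likelihood ratio for restoring any one index has second moment $(1-4a^2)^{-n/2}\le p^{1/4}$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality, the index $K$ drawn from this group satisfies
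$$\mathbb E|\widehat\theta_K|\le p^{1/8}q^{-1}\sum_{k}(\mathbb E_0\widehat\theta_k^2)^{1/2}\le p^{1/8}q^{-1/2}=o(a),$$
where the sum is over the group. The last step uses $s\le n\le p^{1/3}$. Thus $\sum_{k\in\mathcal S}|\widehat\theta_k|=o_p(sa)$.

We have $\operatorname{cov}(U,X_1)=\widehat\theta_1/2+o(1)$. So $\operatorname{corr}(U,X_1)\ge r_0$ eventually forces $\widehat\theta_1\ge r_0/4$. On that event,
$$\operatorname{corr}(U,Y)=\frac{sa\widehat\theta_1+\sum_{k\in\mathcal S}\widehat\theta_k}{\sqrt s\,\operatorname{sd}(U)}\ge\{r_0/32-o_p(1)\}\sqrt{s\log p/n}.$$
This proves the assertion on average over $\mathcal S$, and hence for some $\mathcal S$. □

**Proof of Theorem 5.** Write $s=2k$, and divide the active predictors into $\boldsymbol\xi,\boldsymbol\zeta\in\mathbb R^k$. Define
$$g=\sqrt k\,\frac{\boldsymbol\xi^\top\boldsymbol\zeta}{\|\boldsymbol\xi\|\|\boldsymbol\zeta\|}.$$
By rotation invariance, $g$ is independent of $\boldsymbol\xi$, of $\boldsymbol\zeta$, and of the pair of norms. It has mean zero and variance one. Its even moments are at most those of $N(0,1)$, by Jensen's inequality applied to the standard normal variable $g\|\boldsymbol\xi\|/\sqrt k$.

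We first approximate $g$ by a polynomial. Put $u=\|\boldsymbol\xi\|^2/k-1$ and $v=\|\boldsymbol\zeta\|^2/k-1$. Let $T$ be the Taylor polynomial at zero, of degree $d/2-1$, of $\psi(u,v)=\{(1+u)(1+v)\}^{-1/2}$. Set
$$f=k^{-1/2}\boldsymbol\xi^\top\boldsymbol\zeta\,T(u,v)=gT/\psi.$$
For all $u,v>-1$ we have $|T/\psi-1|\le C_d(|u|+|v|)^{d/2}$. This follows from Taylor's theorem near zero and from polynomial growth elsewhere. Consequently,
$$\|f-g\|_2\le C_dk^{-d/4}.\tag{A.6}$$
In particular $\mathbb Ef^2\le C_d$. Using (A.6) also for $d=2$, we obtain $\mathbb E(f\,k^{-1/2}\boldsymbol\xi^\top\boldsymbol\zeta)\to1$ as $k\to\infty$. Integration by parts and symmetry give
$$\mathbb E(\zeta_i\,\partial f/\partial\xi_i)=\mathbb E(\xi_i\zeta_if)=\{1+o(1)\}k^{-1/2},$$
and likewise with $\boldsymbol\xi$ and $\boldsymbol\zeta$ exchanged. The Cauchy–Schwarz inequality now proves (i) for large $s$.

Choose a prime $q\in[p/(2s),p/s]$, so that $q\ge s$. Label $sq$ predictors by $\{1,\ldots,s\}\times\mathbb Z_q$. As possible active sets, take the $q^2$ graphs of affine functions modulo $q$. Any two of them share at most one predictor.

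Let $\mathbb P_{\mathcal S}$ be the law of $(\mathbf X,g+2\varepsilon)$. Let $\mathbb Q$ be the product of its two marginals, which does not depend on $\mathcal S$, and put $R_{\mathcal S}=d\mathbb P_{\mathcal S}/d\mathbb Q$. By Jensen's inequality, the density of $g+2\varepsilon$ is at least $e^{-1/8}$ times that of $2\varepsilon$. Hence
$$\mathbb E_{\mathbb Q}R_{\mathcal S}^2\le e^{1/8}\,\mathbb Ee^{g^2/4}\le e^{1/8}\sqrt2<2.$$
Since $g$ is independent of each single predictor, $\mathbb E_{\mathbb Q}(R_{\mathcal S}\mid X_j,Y)=1$. Conditioning on $Y$ and on the shared predictor, if any, shows that the functions $R_{\mathcal S}-1$ are orthogonal. Their norms are at most one.

We finish with the usual counting argument (Szörényi 2009). By Bessel's inequality, a query $\phi$ has $|\mathbb E_{\mathbb P_{\mathcal S}}\phi-\mathbb E_{\mathbb Q}\phi|>\varsigma/2$ for at most $4\varsigma^{-2}$ sets. By (A.6), replacing $g$ with $f$ changes its mean by at most $\mathbb E|f-g|\le\varsigma/2$.

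Answer each query with $\mathbb E_{\mathbb Q}\phi$ whenever that is admissible. For a fixed random seed, all but $4N\varsigma^{-2}$ sets then lead to the same output. That output contains at most $m^2$ of the sets, because two predictors determine at most one. The average success probability is therefore at most $(4N\varsigma^{-2}+m^2)/q^2$, which proves (ii). □
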